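# An Algebra of ALCQIb Ontologies over Finite Data: Closures Are Computable, Safe Reuse Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**. This paper studies the ontology algebra of Casanova and Magalhães when data is required to be finite. Ontologies are written in ALCQIb, a description logic with inverse roles, counting and subproperties that contains the lightweight ontologies. The paper first shows that every such ontology has a *finite closure*: an ontology in the same vocabulary, computable in exponential time, whose ordinary consequences are exactly the constraints true in all finite models of the original. It then shows that comparing two projections over finite models is 2ExpTime-complete. The main part of the paper asks whether one ontology can replace another, whatever constraints a designer later adds. Over arbitrary models, this problem is 2ExpTime-complete. Over finite models, it is $\Pi_2^p$-complete for lightweight ontologies, and it is undecidable once subproperty constraints are added to them, even when the replacement is known to be the projection of the original.

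## 1 Introduction

In this paper, we ask when an ontology can be replaced by its projection, or by another ontology, without losing consequences. We show that the question is decidable over arbitrary models and undecidable over finite ones.

Casanova and Magalhães (2018) regard ontologies as theories and combine them with operations such as projection, union, intersection and difference. Their pattern for reuse is $\pi[W](O)\cup X$. The designer keeps a set $W$ of terms from an ontology $O$, with everything that $O$ implies about them, and adds new constraints $X$. They give procedures for lightweight ontologies and leave more expressive families for future work.

Two questions lie behind this pattern. The first is whether the projection preserves the meaning of the terms: do $\pi[W](O)\cup X$ and $O\cup X$ say the same about the terms of $X$, for every $X$? We call this the *replacement* problem. The second is what happens when interpretations are finite, as databases are. With inverse roles and cardinality constraints, finite models satisfy more constraints than arbitrary models do.

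We answer both questions for the logic ALCQIb, which has no nominals or transitive roles. We first prove that the effect of finiteness on a given ontology is always captured by finitely many additional constraints in the same vocabulary (Theorem 1). Projection, intersection and difference over finite models therefore reduce to the usual operations. To our knowledge, such closures were available only for Horn languages, where they are obtained by reversing cycles.

We then prove that this reduction cannot be extended to replacement. The problem is decidable over arbitrary models (Theorem 3), and over finite models for lightweight ontologies (Theorem 4). It is undecidable over finite models as soon as lightweight ontologies may contain subproperty constraints (Theorem 5). Table 1 collects the results.

**Table 1.** Summary of the results.

| Problem | Ontologies | Arbitrary models | Finite models |
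|---|---|---|---|
| Implication | lightweight | polynomial (known) | coNP-complete (Thm. 4) |
| Comparing projections | ALCQIb | 2ExpTime-complete for ALCQI (known) | 2ExpTime-complete (Thm. 2) |
| Replacement | lightweight | decidable (Thm. 3) | $\Pi_2^p$-complete (Thm. 4) |
| Replacement | lightweight with subproperties | decidable (Thm. 3) | undecidable (Thm. 5) |
| Replacement | ALCQIb | 2ExpTime-complete (Thm. 3) | undecidable (Thm. 5) |

Section 2 defines the problems and Section 3 illustrates them. Section 4 constructs the finite closure. Section 5 treats comparison and replacement. Section 6 discusses earlier work and Section 7 concludes. The theorems are proved in the appendix.

## 2 A Formal Framework

### 2.1 A Brief Review of Basic Concepts

A *vocabulary* is a finite set of *classes* and *properties*. A *role* is a property $P$ or its inverse $P^-$. A *role condition* is a Boolean combination of roles that is false when all roles are false.

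*Concepts* are built from $\bot$ and the classes by $\neg C$, $C\sqcap D$ and $(\geq n\ \beta.C)$, where $\beta$ is a role condition and $n\geq1$ is written in binary. The *depth* of a concept is the nesting depth of the last constructor. We use $\top$, $\sqcup$ and $\equiv$ as usual, and write $(\geq n\ p)$ for $(\geq n\ p.\top)$. This logic is ALCQIb. In its fragment ALCQI, every role condition is a single role.

An *interpretation* has a nonempty domain of *individuals*, and assigns sets to classes and binary relations to properties. Let $\rho(d,e)$ be the set of roles that hold for the pair $(d,e)$. We call $e$ a *neighbor* of $d$ if $\rho(d,e)\neq\varnothing$. The concept $(\geq n\ \beta.C)$ holds at $d$ iff there are at least $n$ individuals $e$ in $C$ such that $\rho(d,e)$ satisfies $\beta$.

An *ontology* is a pair $O=(V,\Sigma)$, where $\Sigma$ is a finite set of inclusions $C\sqsubseteq D$ in the vocabulary $V$. A concept is (*finitely*) *satisfiable for* $O$ if it holds at some individual of a (finite) model of $O$. Disjoint unions of models are models, and forming them does not change which concepts hold at an individual.

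### 2.2 Definition of the Operations and of Replacement

**Definition 1**: Let $O=(V,\Sigma)$ and $W\subseteq V$.

(i) The *theory* $\tau[O]$ is the set of inclusions in $V$ that hold in all models of $O$. The *finite theory* $\tau_f[O]$ is the set of those that hold in all finite models.

(ii) The *projections* $\pi[W](O)$ and $\pi_f[W](O)$ consist of the members of $\tau[O]$ and $\tau_f[O]$, respectively, that use only terms in $W$.

(iii) The *union* of two ontologies unites their vocabularies and their inclusions. Their *intersection* and *difference* are those of their theories or, over finite models, of their finite theories. □

**Definition 2**: Let $O_1=(V_1,\Sigma_1)$, $O_2=(V_2,\Sigma_2)$ and $W\subseteq V_1\cap V_2$.

(i) $O_1$ *entails* $O_2$ *on* $W$ iff $\pi[W](O_2)\subseteq\pi[W](O_1)$.

(ii) A *context* is an ALCQIb ontology $X$ whose vocabulary $V_X$ satisfies $V_X\cap(V_1\cup V_2)=W$.

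(iii) $O_1$ *replaces* $O_2$ *on* $W$ iff $O_1\cup X$ entails $O_2\cup X$ on $V_X$, for every context $X$.

We define *finitely entails* and *finitely replaces* in the same way, using $\pi_f$. □

Equivalently, $O_1$ (finitely) replaces $O_2$ iff, for every context $X$, each concept in $V_X$ that is (finitely) satisfiable for $O_1\cup X$ is (finitely) satisfiable for $O_2\cup X$.

### 2.3 Lightweight Ontologies

**Definition 3**: A *basic concept* is a class or a concept $(\geq n\ p)$, where $p$ is a role. A *lightweight inclusion* has the form $e\sqsubseteq f$, $e\sqsubseteq\neg f$ or $e\sqsubseteq\bot$, with $e$ and $f$ basic. An ontology is *lightweight* if all its inclusions are. A *subproperty constraint* $P\sqsubseteq Q$ abbreviates $(\geq1\ (P\wedge\neg Q).\top)\sqsubseteq\bot$. □

## 3 Examples

**Example 1**: Suppose that $O$ consists of

Band ⊑ (≥2 member), (≥1 member⁻) ⊑ Musician, (≥2 member⁻) ⊑ ⊥.

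Both projections of $O$ on {Band, Musician} contain only valid inclusions. Now let a designer add the context

Musician ⊑ (≥1 leads), (≥1 leads⁻) ⊑ Band, (≥2 leads⁻) ⊑ ⊥.

A finite model of the union satisfies $2|\text{Band}|\leq|\text{Musician}|\leq|\text{Band}|$, so both classes are empty. A designer who imports only the projection cannot detect this conflict. Neither can one who imports all of $O$ but reasons over arbitrary models. □

**Example 2**: Consider $(\geq1\ P_1^-)\sqsubseteq\neg(\geq1\ P_2^-)$ together with

$$B\sqsubseteq(\geq1\ P_i),\qquad(\geq1\ P_i^-)\sqsubseteq B,\qquad(\geq3\ P_i^-)\sqsubseteq\bot\qquad(i=1,2).$$

In a finite model, the range of each $P_i$ contains at least half of $B$. Hence $B\sqsubseteq(\geq1\ P_1^-)\sqcup(\geq1\ P_2^-)$ is in the finite theory, although it fails at the root of the infinite binary tree. Thus even lightweight ontologies have disjunctive finite consequences. □

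## 4 A Closure Procedure for Finite Implication

### 4.1 Stars and Star Networks

Fix $O=(V,\Sigma)$. Let $N$ be the largest number in $\Sigma$, or 1 if there is none. Let $cl(O)$ consist of the classes of $V$ and the subconcepts occurring in $\Sigma$.

**Definition 4**:

(i) A *type* is a subset of $cl(O)$ that respects the Boolean connectives and the inclusions of $\Sigma$.

(ii) A *link* is a triple $\ell=(t,\rho,t')$, where $t$ and $t'$ are types and $\rho$ is a nonempty set of roles. Its *source* is $t$ and its *mirror* is $\ell^-=(t',\rho^-,t)$.

(iii) A *star* is a type $t$ with a finite multiset of links of source $t$, subject to the following *counting condition*. A concept $(\geq n\ \beta.C)$ of $cl(O)$ is in $t$ iff at least $n$ of these links $(t,\rho,t')$ have $\rho$ satisfying $\beta$ and $C\in t'$.

(iv) A *network* is a simple undirected graph with a star at each node and a link on each directed edge. Opposite directions carry mirror links, and the links leaving a node are exactly those of its star. In a *partial* network, a star may have further links, called *dangling*.

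(v) For a set $\mathcal S$ of stars, an *$\mathcal S$-tree* is a network on a tree with all stars in $\mathcal S$. The set $\mathcal S$ is *closed* if the mirror of each link of each member occurs in some member. □

A *tree model* is a model whose neighbor relation is a locally finite tree without loops. In a finite model or a tree model, each individual has an evident star.

**Proposition 1** (Basic properties):

(i) A network, read as an interpretation, is a model of $O$. Each node satisfies exactly those concepts of $cl(O)$ that are in its type.

(ii) If $\mathcal S$ is closed, every partial network on a tree with stars in $\mathcal S$ extends to an $\mathcal S$-tree.

(iii) A concept $C$ satisfiable for $O$ holds at the root of a tree model of bounded degree.

**Proof**

Property (i) follows by induction on concepts. For (ii), attach to each dangling link a new node whose star contains the mirror, and repeat. For (iii), add $C\sqsubseteq C$ to $\Sigma$. In a model where $C$ is nonempty, record the type and links of each individual, capping multiplicities at $N$. This gives a finite closed set of stars, to which (ii) applies. □

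**Definition 5**: A finite multiset of stars is *balanced* if every link occurs in it as often as its mirror. A star is *live* if it belongs to a balanced multiset. □

The live stars form a closed set. The stars of a finite model are live, because reversing pairs of individuals exchanges each link with its mirror.

**Proposition 2** (Completion): Every finite partial network $T$ of live stars extends to a finite network.

**Proof**

For each node of $T$, choose a balanced multiset containing its star. Add these multisets and double the result, so that every link equal to its own mirror occurs an even number of times. Identify the nodes of $T$ with distinct members of the sum, keeping the edges of $T$. Pair each remaining link occurrence with an occurrence of its mirror.

The new edges $e_1,\dots,e_m$ may include loops and parallel edges. Orient them, and take copies of all nodes indexed by $\mathbb Z_{2m+1}$. Keep the edges of $T$ within each copy, and let $e_i$ go from copy $z$ to copy $z+i$. The residues $0,\pm1,\dots,\pm m$ are distinct, so the resulting graph is simple. Every node has exactly the links of its star. □

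### 4.2 Computing the Finite Closure

**Definition 6**: The *star graph* of $O$ has a start node, an end node, and a node $(t,c)$ for each type $t$ and each assignment $c$ of counters in $\{0,\dots,N\}$ to the at-least concepts of $cl(O)$. Its arcs are as follows.

(i) The start node has an arc to each $(t,0)$.

(ii) Each link $(t,\rho,t')$ labels an arc from $(t,c)$ to $(t,c')$. Here $c'$ increments, up to $N$, the counters of those $(\geq n\ \beta.C)$ for which $\rho$ satisfies $\beta$ and $C\in t'$.

(iii) The node $(t,c)$ has an arc to the end node if $t$ contains exactly those $(\geq n\ \beta.C)$ whose counter is at least $n$.

A *balanced flow* gives nonnegative rational weights to the arcs, is conserved at every $(t,c)$, and gives each link the same total weight as its mirror. □

Paths from start to end correspond to stars with an ordering of their links. Since counters never decrease, the graph is acyclic apart from self-loops.

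If $V$ has no properties, we put $O^f=O$. Otherwise, procedure **FiniteClosure** computes $O^f$ in the following steps.

(1) Construct the star graph.

(2) Repeat until nothing changes: delete the arcs that have weight zero in every balanced flow on the remaining arcs, and delete the arcs not reachable from the start node.

(3) For a link $\ell=(t,\rho,t')$ and $0\leq k\leq N+1$, construct a concept $Count(\ell,k)$. It says that the number of neighbors with role set exactly $\rho$ and type $t'$, capped at $N+1$, is $k$.

(4) For each type $t$, list the links of source $t$ as $\ell_1,\dots,\ell_L$. Let $u,v,w$ range over the nodes $(t,c)$.

 (a) Let $Path(u,v,i,i)$ be the disjunction of those $Count(\ell_i,k)$ for which $k$ surviving arcs labeled $\ell_i$ lead from $u$ to $v$.

 (b) For $i<j$ and $m=\lfloor(i+j)/2\rfloor$, let $Path(u,v,i,j)=\bigsqcup_w\big(Path(u,w,i,m)\sqcap Path(w,v,m+1,j)\big)$.

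 (c) Add to $\Sigma$ the inclusion $\hat t\sqsubseteq\bigsqcup_v Path((t,0),v,1,L)$. Here $\hat t$ is the conjunction describing $t$, and $v$ ranges over the nodes with a surviving arc to the end node.

**Proposition 3** (Live stars):

(i) If a star is live, all its paths survive Step (2). If one of its paths survives, the star is live.

(ii) Liveness depends only on the type and on the multiplicities capped at $N+1$.

**Proof**

(i) A balanced multiset, with links ordered arbitrarily, gives a balanced flow whose support is reachable from the start node within that support. None of these arcs is ever deleted.

Conversely, when Step (2) ends there is an integer balanced flow $f$ that is positive on all surviving arcs. Let $g$ be the flow of a surviving path, and choose $k$ so that $kf-g$ is still positive on all surviving arcs. Without its self-loops, $kf-g$ decomposes into paths from start to end. These paths visit every reachable node, so the self-loops can be inserted into them. Together with the given path, they form a balanced multiset.

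(ii) Suppose that a live star contains $\ell$ at least $N+1$ times. Adding or removing one occurrence of $\ell$ preserves the counting condition. In a balanced multiset containing the star twice, move one occurrence from one copy to the other. Both new stars are then live, and the claim follows by induction. □

**Theorem 1** (Correctness of **FiniteClosure**): For every ALCQIb ontology $O$, the procedure returns in exponential time an ALCQIb ontology $O^f$ with the same vocabulary such that $\tau_f[O]=\tau[O^f]$. □

## 5 Implementation of the Operations

### 5.1 Overview

By Theorem 1, $\pi_f[W](O)=\pi[W](O^f)$, and likewise for intersection and difference. Union behaves differently: the closure has to be taken after the union, as Example 1 illustrates.

We now fix $O_1$, $O_2$ and $W$, and collect the tools for comparing them. In a tree model, a *$W$-edge* is an edge that carries a role in $W$. These edges divide the tree into *$W$-components*. The *$n$-ball* of a node is the rooted tree of nodes within $n$ $W$-edges of it, labeled with the classes and roles in $W$.

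**Proposition 4** (Describing balls): The $n$-ball of a node $d$ determines which concepts in $W$ of depth at most $n$ hold at $d$. Conversely, $d$ satisfies a concept $\chi_d^n$ in $W$ that determines its $n$-ball among all tree models. A tree of bounded degree has finitely many such concepts for each $n$.

**Proof**

The first statement follows by induction on concepts. For the second, let $\chi_d^0$ specify the classes in $W$ of $d$. Let $\chi_d^{n+1}$ add to $\chi_d^n$ the number of $W$-neighbors of $d$, and the number of them having each occurring combination of roles in $W$ and concept $\chi_e^n$.

If two nodes share $\chi^n$, match their balls level by level, pairing nodes at distance $j$ that share $\chi^{n-j}$. Two paired nodes with $j<n$ have equal multisets of neighbor descriptions. Their parents contribute equal members to these multisets, so their children can be paired. The last statement is clear from the construction. □

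**Definition 7**: A link is *visible* if it contains a role in $W$, and *hidden* otherwise. Let $\mathcal S$ be a set of stars and $Y$ a set of nodes of a tree model. An *$\mathcal S$-coloring* of $Y$ gives each $y\in Y$

(i) a star in $\mathcal S$ that agrees with $y$ on the classes in $W$, and

(ii) a bijection, preserving the roles in $W$, between the visible links of that star and all $W$-edges leaving $y$.

The two directions of a $W$-edge within $Y$ must receive mirror links. □

A node has finitely many choices of type and visible links, and hidden links impose no condition on other nodes. Hence König's lemma applies to colorings. In particular, if all balls around a node can be colored, so can its $W$-component.

**Proposition 5**: Let $\mathcal S_i$ be a closed set of stars of $O_i$, for $i=1,2$. The following are equivalent.

(i) Every concept in $W$ that is satisfied in an $\mathcal S_1$-tree is satisfied in an $\mathcal S_2$-tree.

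(ii) Every $\mathcal S_1$-tree has an $\mathcal S_2$-coloring.

**Proof**

Assume (i), and let $d$ be a node of an $\mathcal S_1$-tree. Each $\chi_d^{n+1}$ is satisfied in an $\mathcal S_2$-tree, whose stars color the $n$-ball of $d$. König's lemma gives (ii). Conversely, a colored $W$-component is a partial network whose dangling links are hidden. By Proposition 1(ii), it is a $W$-component of an $\mathcal S_2$-tree. □

We encode rooted tree models of $O_1$ as binary trees, by first child and next sibling. Each node is labeled with its type and the link to its parent. We use three standard facts on alternating parity tree automata (Rabin, 1972; Muller and Schupp, 1995; Vardi, 1998):

- they are closed under Boolean operations, with linear growth;
- their emptiness is decidable in exponential time;
- a nonempty language contains a *regular* tree, that is, one with finitely many distinct subtrees.

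An automaton of exponential size recognizes the codes of tree models. It checks that sibling lists are finite, and it follows the star graph on the link to the parent and then along the list of children. An automaton of exponential size can also guess a coloring. It follows the star graph of $O_2$, guesses a visible link for each $W$-child, passes the mirror to that child, and finishes the path with hidden links. Either automaton can be confined to a given subgraph of its star graph.

### 5.2 Comparing Projections over Finite Models

Procedure **FinitelyEntails** has three steps.

(1) Run Steps (1) and (2) of **FiniteClosure** on $O_1$ and on $O_2$.

(2) Construct an automaton for the trees of live stars of $O_1$ that have no coloring by live stars of $O_2$.

(3) Return "True" iff its language is empty.

**Theorem 2** (Correctness of **FinitelyEntails**): For ALCQIb ontologies, the procedure decides whether $O_1$ finitely entails $O_2$ on $W$. This problem is 2ExpTime-complete. □

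### 5.3 Replacement over Arbitrary Models

A coloring may use a hidden link whose other end needs a part of the model that the context forbids. Replacement therefore depends on which hidden links a model can supply by itself.

We assume that $V_1$ contains a *spare* property, outside $V_2$ and unused in $\Sigma_1$. Adding one does not affect replacement, since contexts can be renamed to avoid it.

**Definition 8**: Let $s$ be a tree model of $O_1$, and let $\Theta$ be a set of hidden links of $O_2$ closed under mirrors.

(i) A *$\Theta$-coloring* is a coloring by stars of $O_2$ whose hidden links are in $\Theta$.

(ii) A link $\kappa\in\Theta$ is *$\Theta$-supplied* if, for every $n$, some $n$-ball of $s$ has a $\Theta$-coloring with $\kappa$ in the star of its center.

(iii) The tree $s$ is *good* if, for some such $\Theta$, it has a $\Theta$-coloring and every $\kappa\in\Theta$ is $\Theta$-supplied. □

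**Proposition 6**: $O_1$ replaces $O_2$ on $W$ iff every tree model of $O_1$ of bounded degree is good.

**Proof**

(⇒) Let $s$ be such a model and fix $n$. Let $Z$ be the finite set of concepts $\chi_d^{n+1}$ of its nodes. Take a new property $U$ and the context $X=(W\cup\{U\},\{\top\sqsubseteq\bigsqcup Z\})$. The conjunction of all $(\geq1\ U.z)$, for $z\in Z$, is satisfiable for $O_1\cup X$. It therefore holds in a tree model $s'$ of $O_2\cup X$.

The trees $s$ and $s'$ have the same $(n+1)$-balls, up to isomorphism. Let $\Theta_n$ be the set of hidden links of $O_2$ that occur in $s'$. Then every $n$-ball of $s$ has a $\Theta_n$-coloring, and each $\kappa\in\Theta_n$ occurs at the center of such a coloring. Some $\Theta$ equals $\Theta_n$ for infinitely many $n$, and this $\Theta$ shows that $s$ is good.

(⇐) Let $C$ be a concept in $V_X$ satisfiable for $O_1\cup X$. We may assume that $C\in cl(X)$. Take a tree model $s$ of $O_1\cup X$ of bounded degree, with $C$ at the root. Putting the spare property on all edges makes it a tree model of $O_1$, so it is good for some $\Theta$.

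Call a *piece* a tree of $W$-edges with two colorings: a $\Theta$-coloring, and a coloring by stars of $X$ that occur in $s$. Every $W$-component of $s$ is a piece. For each $\kappa\in\Theta$, the balls that supply $\kappa$ carry both colorings, and their degrees are bounded. König's lemma gives a piece in which $\kappa$ occurs. Hence the mirror of each hidden link of a piece, whether of $X$ or of $O_2$, occurs in a piece.

Start from the component of the root. Join each dangling link to an occurrence of its mirror in a new copy of a piece, and repeat. The two colorings agree on $W=V_X\cap V_2$, so together they define an interpretation of $V_X\cup V_2$. Its restriction to $V_X$ is a network for $X$, and its restriction to $V_2$ is a network for $O_2$. By Proposition 1(i), $C$ is satisfiable for $O_2\cup X$. □

Definition 8(ii) quantifies over radii, which an automaton cannot do directly. We adapt an idea of Jung et al. (2017) and use a stronger condition that agrees with it on regular trees. For a node $y$ of a rooted tree model $s$, let $s_y$ consist of $y$ and its descendants in the same $W$-component.

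**Definition 9**: A link $\kappa\in\Theta$ is *$\Theta$-pumped* if one of the following holds.

(a) Some $W$-component has a $\Theta$-coloring in which $\kappa$ occurs.

(b) There are an infinite downward path $y_0,y_1,\dots$, with each $y_i$ joined to its parent by a $W$-edge, and a $\Theta$-coloring of $s_{y_0}$ with this property: each $s_{y_i}$ also has a $\Theta$-coloring in which $\kappa$ occurs and which puts the same link on the edge from $y_i$ to its parent.

A tree is *strongly good* if it satisfies Definition 8(iii) with "pumped" in place of "supplied". □

**Proposition 7**: A $\Theta$-pumped link is $\Theta$-supplied. In a regular tree model, the converse holds.

**Proof**

Case (a) is immediate. In case (b), substitute at $y_i$ the coloring in which $\kappa$ occurs. The node carrying $\kappa$ is at distance at least $i$ from $y_0$, so its $i$-ball is colored.

Now let $s$ be regular and let $\kappa$ be supplied. Mark each node with the isomorphism class of its subtree, and each edge with its direction. There are finitely many marks, and degrees are bounded. By König's lemma, a subsequence of the balls supplying $\kappa$ converges to a marked, colored tree $T$ with $\kappa$ at its center. Every ball of $T$, without its coloring, occurs in $s$. The marks force the part $T_z$ at and below a node $z$ to be a copy of $s_y$, for any $y$ with the mark of $z$.

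Follow parent edges from the center. If this process stops, $T$ is a copy of a $W$-component of $s$, and (a) holds.

Otherwise, there are an ancestor $z$ of the center and a proper ancestor $z'$ of $z$ with the same mark and the same link to their parents. Let $y_0$ be a node of $s$ that $z'$ copies, together with its parent edge. Since $z$ and $z'$ have the same mark, $s_{y_0}$ is an infinite stack of copies of $T_{z'}-T_z$. Color each copy as in $T$. The links agree where copies meet.

The copies of the path from $z'$ to $z$ form an infinite path $y_0,y_1,\dots$. If $y_i$ copies $z''$, the coloring of $T_{z''}$ contains $\kappa$ and is the second coloring required in (b). □

Procedure **Replaces** has three steps.

(1) Enumerate all chains $\Theta_0\supset\dots\supset\Theta_m$, with $m\geq0$, in which $\Theta_0$ contains all hidden links of $O_2$ and $\Theta_{i+1}=\Theta_i-\{\kappa_i,\kappa_i^-\}$ for a chosen $\kappa_i\in\Theta_i$.

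(2) For each chain, construct an automaton for the tree models of $O_1$ that have no $\Theta_m$-coloring and in which no $\kappa_i$ is $\Theta_i$-pumped.

(3) Return "True" iff all these languages are empty.

**Theorem 3** (Correctness of **Replaces**): For ALCQIb ontologies, the procedure decides whether $O_1$ replaces $O_2$ on $W$. This problem is 2ExpTime-complete. □

### 5.4 Replacement of Lightweight Ontologies over Finite Models

A lightweight inclusion sees only the classes and degrees of an individual. The terms outside $W$ can therefore constrain only the proportions in which combinations of classes and degrees occur. Finite replacement becomes an inclusion between two convex cones.

**Theorem 4**:

(i) Deciding whether a lightweight inclusion holds in all finite models of a lightweight ontology is coNP-complete.

(ii) For lightweight $O_1$ and $O_2$, with arbitrary ALCQIb contexts, deciding whether $O_1$ finitely replaces $O_2$ on $W$ is $\Pi_2^p$-complete. □

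In particular, unless P = NP, the constraint graph procedure used by Casanova and Magalhães has no polynomial counterpart over finite models.

### 5.5 A Discussion on Subproperties

Subproperties outside $W$ let an ontology pass information along $W$-edges. Over finite models it can then compare the sizes of the sets it has computed. This is enough to evaluate a probabilistic automaton on a word chosen by the context.

**Theorem 5** (Undecidability of finite replacement): It is undecidable whether $O_1$ finitely replaces $O_2$ on $W$, where $O_1=(W,\Sigma_1)$ is lightweight and $O_2$ extends $O_1$ by lightweight inclusions and subproperty constraints. This holds even for inputs such that

(i) all numbers are at most 3;

(ii) $\tau[O_1]=\pi[W](O_2)$ and $\tau_f[O_1]=\pi_f[W](O_2)$;

(iii) $O_1$ replaces $O_2$ on $W$ over arbitrary models.

It also holds if contexts are limited to lightweight inclusions and subproperty constraints. □

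Call an ontology with vocabulary $W$ a *safe projection* of $O$ if each of the two finitely replaces the other on $W$.

**Corollary 1**: It is undecidable whether an ontology made of lightweight inclusions and subproperty constraints has a safe projection on a given $W$.

**Proof**

Take the inputs of Theorem 5. By (ii), a safe projection of $O_2$ has finite theory $\tau_f[O_1]$, so it has the same finite models as $O_1$. Hence one exists iff $O_1$ finitely replaces $O_2$. □

## 6 Related Work

The difference between finite and unrestricted implication is classical for database dependencies (Casanova, Fagin and Papadimitriou, 1984). Cosmadakis, Kanellakis and Vardi (1990) capture it, for unary inclusion dependencies with functional dependencies, by reversing cycles. Rosati (2008) transfers this closure to DL-Lite with functional roles, and Ibáñez-García, Lutz and Schneider (2014) extend it to Horn-ALCFI. Amarilli and Benedikt (2020) use it for query answering. Theorem 1 needs no Horn restriction and allows arbitrary counting, but it concerns inclusions rather than queries.

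Linear inequalities were used for finite satisfiability by Lenzerini and Nobili (1990), Calvanese and Lenzerini (1994), Lutz, Sattler and Tendera (2005), and Pratt-Hartmann (2007). Stars, balanced multisets and the removal of parallel edges by copying come from this line of work. Those results decide one implication at a time, whereas Theorem 1 axiomatizes all of them at once.

Entailment on a vocabulary generalizes conservative extension; Botoeva et al. (2016) survey the area. Lutz, Walther and Wolter (2007) prove 2ExpTime-completeness for ALCQI over arbitrary models, and our two 2ExpTime lower bounds start from theirs. They also show that model-theoretic conservativity is undecidable for ALC. That result does not yield Theorem 5, since replacement is a weaker relation and is decidable over arbitrary models.

Quantification over contexts appears in the safety notions of Cuenca Grau et al. (2008), in the robustness under replacement of Konev et al. (2009), and, for DL-Lite, in Kontchakov, Wolter and Zakharyaschev (2010). All of these use arbitrary models.

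The work closest to Theorem 3 is that of Jung et al. (2017), who decide conservative extensions in the two-variable guarded fragment without counting. The passage to regular trees in Proposition 7 follows their idea. Theorems 3 and 5 settle the corresponding description logic problem with counting, under both semantics. Finally, simulating conjunction by subproperties and number restrictions, as in the proof of Theorem 5, goes back to Artale et al. (2009).

## 7 Conclusions

We showed that the finite theory of every ALCQIb ontology is the ordinary theory of a computable ontology, and that projections can be compared over finite models. Reuse behaves differently. Whether a projection can stand in for the original in all contexts is decidable over arbitrary models. Over finite models it is decidable for lightweight ontologies, and undecidable after subproperties are added.

Our reduction uses maximum cardinalities of two. We leave open the case in which both the ontologies and the contexts are Horn and use only functionality.

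## Appendix

### Proof of Theorem 1

By Proposition 3, an individual with finitely many neighbors in a model of $O$ satisfies the added inclusions iff its star is live. Hence every finite model of $O$ is a model of $O^f$, which gives $\tau[O^f]\subseteq\tau_f[O]$.

Conversely, let a concept $C$ of depth $n$ be satisfiable for $O^f$. By Proposition 1(iii), it holds at the root of a tree model of $O^f$, all of whose $O$-stars are live. The nodes within distance $n$ of the root form a finite partial network. Proposition 2 extends it to a finite model of $O$. No retained node changes its classes, and no node at distance less than $n$ changes its edges. So $C$ still holds at the root, which gives $\tau_f[O]\subseteq\tau[O^f]$.

The size $M$ of the star graph and the number $L$ of links are exponential in the size of $O$. Step (2) solves polynomially many linear programs in $M$, each of size polynomial in $M$. The concepts in Step (4a) have exponential size. The recursion in Step (4b) multiplies their size by $M^{O(\log L)}$, which is still exponential. □

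### Proof of Theorems 2 and 3

**Upper bound in Theorem 2.** By the preceding proof, a concept is finitely satisfiable for $O_i$ iff it is satisfied in a tree of live stars. Proposition 5 therefore shows that **FinitelyEntails** is correct. By Proposition 3(i), the automaton in Step (2) is obtained by confining the automata of Section 5.1 to the surviving arcs. It has exponential size, so the emptiness test takes doubly exponential time.

**Upper bound in Theorem 3.** We first show that a tree model $s$ is not strongly good iff it meets the conditions of Step (2) for some chain.

If $s$ is not strongly good, start from $\Theta_0$ and remove links that are not pumped, with their mirrors, for as long as possible. All links of the final set $\Theta_m$ are $\Theta_m$-pumped, so $s$ has no $\Theta_m$-coloring.

Conversely, suppose that $s$ meets the conditions for a chain and is strongly good for $\Theta$. Being pumped is monotone in $\Theta$. Hence $\Theta\subseteq\Theta_i$ implies $\kappa_i,\kappa_i^-\notin\Theta$, and so $\Theta\subseteq\Theta_{i+1}$. It follows that $s$ has a $\Theta_m$-coloring, a contradiction.

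Each condition in Step (2) has an automaton of exponential size. To find a coloring in which $\kappa$ occurs, guess the coloring and a finite path to the occurrence. For Definition 9(b), find $y_0$, guess the coloring and the infinite path, and start the previous test at every $y_i$. Chains have at most exponential length, and there are doubly exponentially many of them. So the procedure takes doubly exponential time.

If all languages are empty, every tree model is strongly good, and hence good. Otherwise some language contains a regular tree. Its sibling lists are finite, so it encodes a regular tree model of bounded degree. That model is not good, by Proposition 7. Correctness now follows from Proposition 6.

**Lower bounds.** Entailment over arbitrary models is 2ExpTime-hard when both the ontologies and the compared inclusions are in ALCQI (Lutz, Walther and Wolter, 2007). Add to both ontologies inclusions that forbid two different roles in $W$ on the same pair. Their ALCQI consequences do not change, because ALCQI has tree models with one role on each edge. Every concept in $W$ becomes equivalent to an ALCQI concept. So entailment in the sense of Definition 2 is 2ExpTime-hard, and we reduce it to both problems.

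Given $O=(V,\Sigma)$, we define an ontology $O^\circ$. It has new properties *Child* and $U$, and new classes *Real*, *Cut* and *Shadow*. It also has classes $T_C$ and $T'_C$ for $C\in cl(O)$, and $E_p$ for the roles $p$ of $V$. Its inclusions, of polynomial total size, state the following.

(a) Some individual is not *Real*, expressed by $\top\sqsubseteq(\geq1\ U.\neg Real)$. The class *Real* contains *Cut*, the classes of $V$ and both ends of the properties of $V$. It is disjoint from *Shadow*.

(b) The classes $T_C$ give each real or shadow individual a type. For a real individual, this type agrees with its classes in $V$.

(c) The classes $T'_C$, $E_p$ and $T_C$ give each shadow a link, by specifying its three components in that order. The *Child*-successors of a real or shadow individual of type $t$ are shadows whose links have source $t$. For a real individual outside *Cut*, these links are hidden.

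(d) For a real individual, the links to its $V$-neighbors and the links of its *Child*-successors together meet the counting condition. For a shadow, the mirror of its own link and the links of its *Child*-successors do.

We use two properties of this construction.

(F1) From a tree model of $O^\circ$, keep the real individuals and unfold the *Child*-edges leaving them into trees. By Proposition 1(i), the result is a disjoint union of tree models of $O$. Real individuals gain $W$-edges only if they are in *Cut*.

(F2) Let $Y$ be a set of nodes in a disjoint union of tree models of $O$. Let $Y'\subseteq Y$ contain every member of $Y$ that has a $W$-neighbor outside $Y$. Then the interpretation induced on $Y$ extends to a model of $O^\circ$ with $Real=Y$ and $Cut=Y'$. Its other individuals are finitely many shadows and any positive number of individuals that are neither real nor shadows.

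To prove (F2), create $N$ shadows for each link $\ell$ that occurs in a tree model. For each, choose a star from a tree model that contains $\ell^-$, and realize its remaining links by *Child*-edges, capping multiplicities at $N$. Realize the links leaving $Y$ in the same way.

Let $W^\circ=W\cup\{Real,Cut\}$. Suppose first that $O_1^\circ$ finitely entails $O_2^\circ$ on $W^\circ$, or replaces it on $W^\circ$. Let a concept $C$ in $W$ of depth $n$ hold at the root of a tree model of $O_1$. Apply (F2) to the $n$-ball of the root, cutting at distance $n$. This shows that the concept "*Real*, $C$, and no *Cut* at $W$-distance less than $n$" is finitely satisfiable for $O_1^\circ$. It is therefore satisfiable for $O_2^\circ$, and by (F1), $C$ is satisfiable for $O_2$. So $O_1$ entails $O_2$ on $W$.

Suppose now that $O_1$ entails $O_2$ on $W$, and let $s$ be a tree model of $O_1^\circ\cup X$ for a context $X$. Apply (F1), and then Proposition 5 with the sets of all stars that occur in tree models. The real part of $s$, with its terms in $W$, thus lies in a disjoint union of tree models of $O_2$, and $W$-edges leave it only at *Cut*.

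Infinitely many copies of $s$ have enough non-real individuals to hold the shadows. So (F2) turns them into a model of $O_2^\circ\cup X$, which proves replacement.

For finite entailment, take $X$ without inclusions, and let a concept in $W^\circ$ of depth $n$ hold at a node $d$ of $s$. If $d$ is real, apply (F2) to its $(n+1)$-ball, adding the nodes at distance $n+1$ to *Cut*. This gives a finite model of $O_2^\circ$ that satisfies the concept. If $d$ is not real, a single individual that is neither real nor a shadow suffices. □

### Proof of Theorem 4

Let $O$ be lightweight, and let $\mathcal B$ be a finite set of basic concepts containing those of $O$. Let $h$ bound the number of properties under consideration.

A *profile* is a subset of $\mathcal B$ that satisfies the inclusions of $O$ and, whenever it contains $(\geq n\ p)$, contains all $(\geq m\ p)\in\mathcal B$ with $m<n$. A profile $u$ confines the $p$-degree to an interval $[lo(u,p),hi(u,p)]$, whose upper end may be $\infty$. A nonnegative rational weighting $x$ of the profiles is *feasible* if, with $0\cdot\infty=0$,

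$$\sum_u x(u)\,lo(u,p)\leq\sum_u x(u)\,hi(u,p^-)\quad\text{for every role }p.$$

(A) A nonzero weighting is feasible iff a positive multiple of it counts the profiles in a finite model.

Counting pairs gives the "if" direction. For the converse, scale $x$ to integers. For each property $P$, the possible totals of $P$-degrees and of $P^-$-degrees form two integer intervals, which intersect. Choose degrees with equal totals and pair the ends. Then remove parallel edges by copying, as in Proposition 2.

(B) The profile count of a finite model is a sum of feasible weightings with at most $h+1$ profiles each.

Indeed, consider the nonnegative weightings of the individuals that give equal total degree to $P$ and $P^-$, for all $P$. They form a cone defined by at most $h$ equations, which contains the all-ones vector. Each extreme ray has support of size at most $h+1$ and induces a feasible weighting of profiles.

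**Upper bound in (i).** Put the basic concepts of the tested inclusion into $\mathcal B$. Guess at most $h+1$ profiles, one of which violates the inclusion. Test by linear programming whether they have a positive feasible weighting.

**Upper bound in (ii).** Let $\mathcal B_W$ consist of the basic concepts in $W$ that occur in $\Sigma_1\cup\Sigma_2$. For $O_i$, use $\mathcal B_W$ and the basic concepts of $\Sigma_i$. The *image* of a weighting is obtained by restricting its profiles to $\mathcal B_W$. The images of the feasible weightings for $O_i$ form a convex cone $K_i$. We claim that $O_1$ finitely replaces $O_2$ iff $K_1\subseteq K_2$.

Assume that $K_1\subseteq K_2$, and let $s$ be a finite model of $O_1\cup X$. By (A), some finite model of $O_2$ is in bijection with a disjoint union of copies of $s$, in a way that preserves $\mathcal B_W$. Transfer the terms of $V_2-W$ to the copies of $s$ along this bijection. Corresponding individuals then satisfy the same basic concepts of $\Sigma_2$, so we obtain a model of $O_2\cup X$.

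Conversely, assume replacement, and let $s$ be a finite model of $O_1$. Let the context partition the domain into new classes $N_d$, one for each individual $d$ of $s$. It makes $N_d$ agree with $d$ on $\mathcal B_W$, and it forces equal sizes by new properties that inject each class into each other. The model $s$ expands to a model of this context. Hence the context also has a finite model together with $O_2$, and the image of its profile count is a multiple of that of $s$. This proves the claim.

By (B) and convexity, $K_1\not\subseteq K_2$ iff some feasible weighting $x$ for $O_1$, with at most $h+1$ profiles, has its image outside $K_2$. If such an image is in $K_2$, it is the image of a feasible weighting with at most $2h+1$ profiles. This follows from Carathéodory's theorem, applied to the individuals of a model as in (B). Membership in $K_2$ is thus in NP.

It remains to bound the size of $x$. Fix its support. For each choice of at most $2h+1$ profiles of $O_2$, consider the $x$ whose image is that of a positive feasible weighting on these profiles. This set is a projection of a polynomial-size system of weak and strict linear inequalities. It is therefore defined by inequalities of polynomial bit length each. The counterexamples form a Boolean combination of such inequalities. So, if there is one, there is one of polynomial bit length (Schrijver, 1986, Chapter 10). Guessing it and checking non-membership in $K_2$ places the complement of the problem in $\Sigma_2^p$.

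**Lower bound in (i).** Given a graph $G$, take a class $B$ and properties $P_{v,i}$ for its vertices $v$ and $i\in\mathbb Z_3$. Write $[v,i]$ for $(\geq1\ P_{v,i}^-)$. Let $\Sigma_G$ contain

$$B\sqsubseteq(\geq1\ P_{v,i}),\qquad[v,i]\sqsubseteq B,\qquad(\geq4\ P_{v,i}^-)\sqsubseteq\bot,$$

together with $[v,i]\sqsubseteq\neg[v,j]$ for $i\neq j$, and $[u,i]\sqsubseteq\neg[v,i]$ for each edge $uv$.

In a finite model, each $[v,i]$ contains at least a third of $B$, so the three sets for $v$ partition $B$. Every individual in $B$ thus defines a proper 3-coloring. Conversely, a proper coloring and its two cyclic shifts form a model with three individuals, in which $P_{v,i}$ sends all three to the one that gives $v$ color $i$. Hence $B\sqsubseteq\bot$ holds in all finite models iff $G$ is not 3-colorable.

**Lower bound in (ii).** It is $\Pi_2^p$-complete to decide whether every 3-coloring of the vertices of degree one extends to a proper 3-coloring of $G$ (Ajtai, Fagin and Stockmeyer, 2000). With $v$ ranging over these vertices and $i\neq j$, let $\Sigma_1$ contain

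$$A_{v,i}\sqsubseteq A,\quad A_{v,i}\sqsubseteq\neg A_{v,j},\quad A\sqsubseteq(\geq2\ T),\quad(\geq2\ T^-)\sqsubseteq\bot,\quad(\geq1\ T^-)\sqsubseteq\neg A.$$

Let $W$ be its vocabulary. Let $\Sigma_2$ add $\Sigma_G$, $A\sqsubseteq B$ and all $A_{v,i}\sqsubseteq[v,i]$.

If every coloring extends, each finite model of $O_1$ expands to a model of $O_2$. For each $d$ in $A$, choose a proper coloring that agrees with the classes $A_{v,i}$ of $d$. Place the three-element model on $d$ and two of its $T$-successors. These triples are disjoint.

If a coloring $c$ does not extend, the conjunction of $A$ and all $A_{v,c(v)}$ is finitely satisfiable for $O_1$ but not for $O_2$. □

### Proof of Theorem 5

It is undecidable whether a probabilistic finite automaton with rational transition probabilities accepts some word with probability greater than $1/2$ (Paz, 1971; see also Rote, 2024).

We may assume that every step tosses one fair coin. To see this, take an even common denominator $D$ of the probabilities, and $k$ with $2^k\geq D$. Simulate one step on a block of $k$ letters, of which only the first matters. Of the $2^k$ outcomes, $D$ follow the original automaton, and the rest are divided equally between permanent acceptance and permanent rejection. Words that end inside a block are rejected. After $n$ blocks, the difference between the acceptance probability and $1/2$ is the original difference multiplied by $(D/2^k)^n$.

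Thus the automaton has an initial state $q_0$ and transitions $\delta(q,a,i)$, for letters $a$ and coin values $i\in\{1,2\}$. Let $\Pr(w)$ be the probability that it accepts $w$.

**The ontologies.** The vocabulary $W$ has classes *Root*, *End* and $L_a$, for each letter $a$, and one property $R$. We call $R$-successors *children*. The set $\Sigma_1$ consists of

$$(\geq2\ R^-)\sqsubseteq\bot,\quad(\geq3\ R)\sqsubseteq\bot,\quad Root\sqsubseteq\neg(\geq1\ R^-),\quad L_a\sqsubseteq(\geq2\ R),\quad L_a\sqsubseteq\neg L_b\ \ (a\neq b).$$

The set $\Sigma_2$ adds three groups of constraints, using a new class $C_q$ for each state $q$.

*Group 1.* For each state $q$ and each class $Y$ among *End* and the $L_a$:

$$C_q\sqsubseteq(\geq1\ F_q),\quad Y\sqsubseteq(\geq1\ G_Y),\quad(\geq1\ F_q^-)\sqsubseteq\neg(\geq1\ G_Y^-),\quad F_q\sqsubseteq H_{q,Y},\quad G_Y\sqsubseteq H_{q,Y}.$$

Write $\langle q,Y\rangle$ for the basic concept $(\geq2\ H_{q,Y})$. Group 1 implies $C_q\sqcap Y\sqsubseteq\langle q,Y\rangle$. If the domain has two individuals $u\neq v$, equality can be achieved: set $F_q=C_q\times\{u\}$, $G_Y=Y\times\{v\}$ and $H_{q,Y}=F_q\cup G_Y$.

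*Group 2.* $Root\sqsubseteq C_{q_0}$ and, for all $q$, $a$ and $i$:

$$\langle q,L_a\rangle\sqsubseteq(\geq1\ P_{q,a,i}),\qquad P_{q,a,i}\sqsubseteq R,$$

$$(\geq1\ P_{q,a,i}^-)\sqsubseteq C_{\delta(q,a,i)},\qquad(\geq1\ P_{q,a,1}^-)\sqsubseteq\neg(\geq1\ P_{q,a,2}^-).$$

*Group 3.* $(\geq2\ S^-)\sqsubseteq\bot$, $(\geq1\ S^-)\sqsubseteq End$, and $\langle q,End\rangle\sqsubseteq(\geq2\ S)$ for each accepting state $q$.

These constraints have the required form, and (i) holds.

**Expanding a model.** Let $s$ be a model of $O_1$ with at least two individuals. Call an individual *lettered* if it is in some $L_a$. It then has exactly one letter and two children. An *ordering* numbers the children of each lettered individual by 1 and 2.

Call $d$ *reached* if an $R$-path leads from an individual in *Root* to $d$, with all individuals before $d$ lettered. This path is unique, because parents are unique and roots have none. It spells a word $w_d$ that does not depend on the ordering. Using the numbers along the path as coin values determines a state $q(d)$.

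Let $C_q$ consist of the reached $d$ with $q(d)=q$. Let $P_{q,a,i}$ join each individual in $C_q\sqcap L_a$ to its $i$-th child, and interpret Group 1 with equality. Groups 1 and 2 then hold. Let $Acc$ be the set of reached individuals in *End* whose state is accepting. Group 3 can be satisfied provided that

$$2\,|Acc|\leq|End|.\tag{$*$}$$

**Properties (ii) and (iii).** Take infinitely many copies of any model of $O_1\cup X$. Then *End* is empty or infinite, so $(*)$ holds. This proves (iii) and, since $\Sigma_1\subseteq\Sigma_2$, the first equation of (ii).

Given a finite model of $O_1$, add $|End|+2$ isolated individuals that belong only to *End*. The result is a model of $O_1$ in which $(*)$ holds. This proves the second equation.

**Case 1: $\Pr(w)\leq1/2$ for every word $w$.** Let $X$ be any context, and take two disjoint copies of a finite model of $O_1\cup X$. Choose the ordering at random, uniformly and independently at each lettered individual.

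The coin values on the path to a reached individual $d$ are independent and fair. So $q(d)$ is accepting with probability $\Pr(w_d)\leq1/2$. The expected size of $Acc$ is therefore at most $|End|/2$, and some ordering satisfies $(*)$.

The expansion changes no term of $V_X$, so it is a finite model of $O_2\cup X$ satisfying the same concepts in $V_X$. Hence $O_1$ finitely replaces $O_2$.

**Case 2: $\Pr(w)>1/2$ for some $w=a_1\cdots a_n$.** Let the context $X$ contain $Root\equiv N_0$, $End\equiv N_n$ and, for $1\leq j\leq n$,

$$N_{j-1}\sqsubseteq L_{a_j},\quad N_{j-1}\sqsubseteq(\geq2\ R_j),\quad(\geq1\ R_j)\sqsubseteq N_{j-1},\quad N_j\equiv(\geq1\ R_j^-),\quad R_j\sqsubseteq R.$$

The complete binary tree of height $n$, with level $j$ as $N_j$, is a finite model of $O_1\cup X$ in which *Root* is nonempty.

Now take a finite model of $O_2\cup X$ with $m$ individuals in *Root*. Each individual in $N_{j-1}$ has exactly two children, both in $N_j$. Each individual in $N_j$ has exactly one parent, which is in $N_{j-1}$. Hence $|End|=m2^n$.

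Assign states level by level, starting with $q_0$ on $N_0$, so that an individual assigned $q$ lies in $C_q$. By Groups 1 and 2, an individual of $N_{j-1}$ assigned $q$ has one child in $C_{\delta(q,a_j,1)}$ and a different child in $C_{\delta(q,a_j,2)}$. Assign these states to these children.

Exactly $m2^n\Pr(w)$ individuals of *End* receive accepting states. By Group 3, each has two $S$-successors in *End*, and no successor is shared. Thus $2m2^n\Pr(w)\leq m2^n$, which forces $m=0$. So *Root* is not finitely satisfiable for $O_2\cup X$, and $O_1$ does not finitely replace $O_2$.

Case 1 covers all contexts, and the context in Case 2 uses only lightweight inclusions and subproperty constraints. The reduction therefore works for both classes of contexts. □
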